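# Logarithmic Iteration Bounds for Nonlinear Mean Shift on Random Data over Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** The original convergence theorem for nonlinear mean shift concerns only the density values, and assumes a bandwidth below the injectivity radius. We study the iterates themselves, for every convex profile with finite initial slope, on complete smooth manifolds of dimension $m\ge2$. The bandwidth is arbitrary if the sectional curvature is nonnegative. If the curvature is at least $-\kappa^2$, the kernel radius $R$ must satisfy $\kappa R\coth\kappa R<2$. For $n$ independent data points with bounded densities on a compact set, the expected number of steps longer than $\epsilon$, from the worst starting point, is $O(n^{2m+6}\log(1/\epsilon))$, uniformly over profiles. The count covers the steps in that set at which three data points (five if $m=2$) have weights above a fixed level. These two numbers and the logarithm are optimal. Moreover, for almost every data set, every mean shift sequence converges to a single stationary point. The rate is linear for the usual kernels, and for any convex profile if three data points lie inside the final window.

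**Keywords** Mean shift · Riemannian manifolds · Convergence rate · Smoothed analysis

## 1 Introduction

Mean shift goes back to Fukunaga and Hostetler (1975) and became a standard clustering method through the work of Comaniciu and Meer (2002). It repeatedly replaces a point by a weighted average of the surrounding data, and stops when the step is shorter than a tolerance $\epsilon$. Subbarao and Meer (2009) extended it to Riemannian manifolds by averaging in the tangent space.

Their main result (Theorem 2 of that paper) states that the density values along the iterates are non-decreasing and convergent, if the profile is convex and the bandwidth is below the injectivity radius. They leave open whether the iterates converge to a point. The theorem also gives no stopping time, and the usual monotonicity argument yields only $O(\epsilon^{-2})$ steps. In this paper we address both questions for random data, without assuming that the profile is smooth, that the metric is analytic, or that the window avoids the cut locus.

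In Euclidean space, the convergence proof for the iterates in Comaniciu and Meer (2002) has a gap (Li et al. 2007). Later results treat particular classes of kernels. The Epanechnikov iteration terminates (Huang et al. 2018), and the Gaussian iteration is linearly convergent near a nondegenerate mode (Carreira-Perpiñán 2007). The most general theorem we know is due to Yamasaki and Tanaka (2024). It gives convergence for subanalytic kernels with convex profile and Lipschitz gradient, at an asymptotic rate determined by a Łojasiewicz exponent of the density.

Less is known on manifolds. Zhang and Chen (2021) analyze an extrinsic iteration on the sphere. For the intrinsic iteration, the closest work is Balasubramanian and Shi (2026), who prove monotonicity and local linear convergence for the Epanechnikov profile below the injectivity radius, under Hessian bounds. The case of fixed weights was studied by Afsari et al. (2013).

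We use the bounded density model (Beier and Vöcking 2004) of smoothed analysis (Spielman and Teng 2004). It includes i.i.d. samples as well as arbitrary data perturbed by small independent noise. Smoothed bounds are known for $k$-means (Arthur et al. 2011), and logarithmic ones for gradient descent on randomly perturbed convex functions (Cortild and Cartis 2026). Our density is in general neither concave nor differentiable, and the randomness enters only through the data.

Our contributions, for dimension $m\ge 2$ and under the curvature condition (5) below, are the following.

- The expected number of steps longer than $\epsilon$ is logarithmic in $1/\epsilon$ and, in fixed dimension, polynomial in $n$. One bound holds for all convex profiles, bandwidths and starting points. It counts the steps in a given compact set at which three data points, or five on a surface, have weights above a given level.
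- The numbers three and five cannot be lowered, and the logarithm cannot be improved.
- For almost every data set, all mean shift sequences converge to a point. The rate is linear except possibly at limits balanced between just two data points. This exception does not arise for the usual kernels.

Section 2 collects the geometry we need, and Sect. 3 defines the algorithm at arbitrary bandwidths. The results are stated and discussed in Sect. 4 and proved in the Appendix. The letter $m$ denotes the dimension, while bold $\mathbf m$ is the mean shift vector.

## 2 Riemannian Manifolds

Throughout, $\mathcal M$ is a connected, complete, smooth Riemannian manifold without boundary, of dimension $m\ge2$ and with distance $d$. Its sectional curvature is at least $-\kappa^2$, where $\kappa\ge0$. Densities and null sets refer to the Riemannian volume.

### 2.1 Exponential and Logarithm Operators

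Beyond the injectivity radius the logarithm need not be unique. We therefore use the nonempty set
$$\operatorname{Log}_y(x)=\{v\in T_y\mathcal M:\ \exp_y v=x,\ |v|=d(y,x)\}.$$
Let $\Theta(t)=t\coth t$, with $\Theta(0)=1$. For all $v\in\operatorname{Log}_y(x)$ and $w\in T_y\mathcal M$,
$$d^2(\exp_y w,x)\le |v|^2-2\langle v,w\rangle+\Theta(\kappa|v|)\,|w|^2. \tag{1}$$
In the plane of curvature $-\kappa^2$ this is Lemma 6 of Zhang and Sra (2016). It transfers to $\mathcal M$ by the hinge form of Toponogov's theorem, in which only the side $v$ has to be minimizing (Cheeger and Ebin 1975, Theorem 2.2).

### 2.2 Examples

We can take $\kappa=0$ for Euclidean spaces, spheres, rotation groups, Grassmann manifolds, the essential manifold with its quotient metric, positive definite matrices with the log-Euclidean metric, and products of these. Hyperbolic space and the affine invariant metric on positive definite matrices need $\kappa>0$.

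Here $\exp$ is always the Riemannian exponential. Rigid motions are thus covered as the Riemannian product $\mathbf{SO}(3)\times\mathbb R^3$, but the iteration based on their matrix exponential is not.

## 3 Nonlinear Mean Shift

### 3.1 Kernel Density Estimation

By a *convex profile* we mean a nonzero, convex, non-increasing function $k:[0,\infty)\to[0,\infty)$ which tends to zero and has a finite right derivative at $0$. Scaling $k$ does not affect the algorithm, so we normalize $k'(0)=-1$. Given a bandwidth $h$ and data $x_1,\dots,x_n$, put
$$K(r)=\frac{h^2}{2}\,k\Big(\frac{r^2}{h^2}\Big),\qquad F(y)=\sum_{i=1}^nK(d(y,x_i)).$$
Up to a constant factor, $F$ is the density estimate of Subbarao and Meer (2009). The *kernel radius* is $R=\sup\{r:K(r)>0\}\in(0,\infty]$.

Let $\Gamma(r)\subset[0,1]$ be the set of *weights* $\gamma$ for which $-\gamma$ is a subgradient of $k$ at $r^2/h^2$, with $\Gamma(0)=\{1\}$. Then
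$$K(r')\ge K(r)-\tfrac12\gamma\,(r'^2-r^2)\qquad(\gamma\in\Gamma(r),\ r'\ge0). \tag{2}$$
Weights are non-increasing in $r$, positive for $r<R$, and zero for $r>R$.

The graph of $\Gamma$ is a closed, connected, monotone curve. Following Minty (1962), we parametrize it by $\tau=r+1-\gamma\in[0,\infty)$. Both $r(\tau)$ and $\gamma(\tau)$ are then $1$-Lipschitz, however irregular the profile is.

### 3.2 Mean Shift at Arbitrary Bandwidths

A *state* at a point $y$ with $F(y)>0$ is a choice of $v_i\in\operatorname{Log}_y(x_i)$ and $\gamma_i\in\Gamma(|v_i|)$ for every $i$. It determines
$$W=\sum_i\gamma_i>0,\qquad \xi=\sum_i\gamma_iv_i,\qquad \mathbf m=\xi/W. \tag{3}$$
The state is *stationary* if $\xi=0$, and a point is stationary if it carries such a state. Where the terms of $F$ are differentiable, $\xi=\nabla F(y)$.

A *mean shift sequence* starts at any $y_0$ with $F(y_0)>0$ and continues by
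$$y_{j+1}=\exp_{y_j}(\mathbf m_j), \tag{4}$$
where $\mathbf m_j$ comes from any state at $y_j$. This is the iteration of Subbarao and Meer (2009), with ties broken arbitrarily.

## 4 Theoretical Properties of the Iteration

Put $\theta=1$ if $\kappa=0$, and $\theta=\Theta(\kappa R)$ otherwise. Our curvature condition is
$$\theta<2. \tag{5}$$
It is vacuous in nonnegative curvature. Otherwise it says $\kappa R<1.915\ldots$.

### 4.1 Monotonicity

The first statement is preparatory. It combines the argument of Comaniciu and Meer (2002) with (1).

**Theorem 1** *Assume (5). Every mean shift sequence is bounded, has $\inf_jW_j>0$, and satisfies*
$$F(y_{j+1})-F(y_j)\ge(1-\theta/2)\,W_j|\mathbf m_j|^2. \tag{6}$$
*In particular, $F(y_j)$ is non-decreasing and convergent.*

The injectivity radius plays no role. A curvature condition does, and one is missing from Theorem 2 of Subbarao and Meer (2009). In the hyperbolic plane, whose injectivity radius is infinite, take $k(s)=(1-s)_+$ and two points at distance $2\rho$, with $\Theta(\rho)>2$ and $h>\rho$. On their bisector, (4) maps the signed distance $t$ from the midpoint to $(1-\Theta(\rho))t+o(t)$. For small $t\ne0$ the iterate moves away from both points, so $F$ decreases.

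### 4.2 The Number of Iterations

Define
$$q=5\ \text{ if } m=2,\qquad q=3\ \text{ if } m\ge3.$$
Fix a compact set $\Omega\subset\mathcal M$ and $\lambda\in(0,1]$. A state at $y$ is *supported* if $y\in\Omega$ and at least $q$ of its weights are at least $\lambda$. A step is supported if its state is.

For given data, let $N(\epsilon)$ be the supremum, over all mean shift sequences, of the number of supported steps with $|\mathbf m_j|\ge\epsilon$. Let $L$ be the supremum of $\sum|\mathbf m_j|$, summed over supported steps. Expectations of these suprema may be read as outer expectations. The following is our main result.

**Theorem 2** *Let $k$ be any convex profile and assume (5). Let $x_1,\dots,x_n$ be independent, with densities that vanish outside $\Omega$ and are bounded by $\varphi\ge1$. Then, for $0<\epsilon\le1/2$,*
$$\mathbb E\,N(\epsilon)\le\Lambda\log\frac1\epsilon,\qquad \mathbb E\,L\le\Lambda,\qquad\text{where}\quad \Lambda=\frac{C\,n^{2m+q+1}\varphi^{m+q}}{(2-\theta)\,\lambda^{m+1}}. \tag{7}$$
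*The constant $C$ depends only on $\mathcal M$ and $\Omega$, and not on the profile or the bandwidth.*

In two common situations every step is supported, so (7) bounds the running time.

**Corollary 1** *Under the assumptions of Theorem 2, consider the number of updates made before $|\mathbf m_j|<\epsilon$. Its maximum over the starting points below has expectation at most $\Lambda\log(1/\epsilon)$.*

*(a) Suppose $R<\infty$ and $\Omega$ contains the $R$-neighborhood of the supports of the densities. Allow all $y_0$ with $F(y_0)\ge qK(0)$, and take $\lambda=2K(0)/(nR^2)$.*

*(b) Suppose $R=\infty$ and $n\ge q$, and that either $\Omega=\mathcal M$ or $\Omega$ is convex in $\mathcal M=\mathbb R^m$. Allow all $y_0\in\Omega$, and take $\lambda=\min\Gamma(\operatorname{diam}\Omega)$.*

The condition in (a) asks for as much density at the start as $q$ coincident points would produce.

To prove Theorem 2 we cover $\Omega$ by $O(\epsilon^{-m})$ balls of radius $\epsilon$. A given ball contains a supported state with $|\mathbf m|\le2\epsilon$ only with probability $O(\epsilon^m)$. By (6), each such ball accounts for boundedly many steps of size about $\epsilon$. Hence every dyadic range of step sizes costs a constant on average. Counting near-critical points by a covering is an idea of Yomdin (1983), and the probability estimate is a discrete analogue of the Kac–Rice formula (Azaïs and Wschebor 2009).

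The difficulty is that $\gamma_iv_i$ can jump inside a ball, either at a corner of the profile or at the cut locus. Losing a constant factor for each data point would give a bound exponential in $n$. We show that a factor $1+O(1/n)$ is enough.

### 4.3 Convergence of the Iterates

The next theorem applies to all mean shift sequences, whether or not their steps are supported.

**Theorem 3** *Fix $n$, a convex profile and a bandwidth satisfying (5). For all data outside a null subset of $\mathcal M^n$, every mean shift sequence converges to a stationary point $y_*$. Moreover, $d(y_j,y_*)=O(\rho^j)$ for some $\rho<1$ in each of the following cases:*

*(a) at least three data points are at distance less than $R$ from $y_*$;*

*(b) outside a finite subset of $(0,R)$, the function $K$ is $C^2$ on $(0,R)$ with $K''\ne0$.*

Condition (b) holds for the Gaussian kernel, for truncated Gaussian weights, and for profiles proportional to $(1-s)_+^p$ with $p\ge1$. The last family includes the Epanechnikov and biweight kernels.

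Drusvyatskiy and Lewis (2011) used Minty's parametrization to prove generic nondegeneracy under linear perturbations of a function. We apply it to the graph of the weights, with the data as the perturbation. This gives the inequality of Polyak (1963) at a limit point, and convergence then follows by the standard trapping argument (Absil et al. 2005).

### 4.4 Sharpness

**Theorem 4** *Let $\mathcal M=\mathbb R^m$. For each statement below there are fixed $k,h,n,\Omega,\lambda$, bounded densities and $c>0$ for which it holds for all small $\epsilon$.*

*(a) $\mathbb E\,N(\epsilon)\ge c\log(1/\epsilon)$.*

*(b) If $q$ is replaced by $2$ and an integer $p\ge2$ is given, then $\mathbb E\,N(\epsilon)\ge c\,\epsilon^{-1+1/p}$. In this example, the sequence started at $x_1$ is at distance of order $j^{-1/(p-1)}$ from its limit.*

*(c) If $m=2$ and $q$ is replaced by $4$, then $\mathbb E\,N(\epsilon)\ge c\log^2(1/\epsilon)$.*

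Thus $q$ is optimal in every dimension. Part (b) also shows that the linear rate in Theorem 3 needs some additional hypothesis.

### 4.5 Large Windows in Negative Curvature

When (5) fails, one can shorten the step to
$$y_{j+1}=\exp_{y_j}(\xi_j/V_j),\qquad V=\sum_i\gamma_i\,\Theta(\kappa|v_i|). \tag{8}$$
This is a curvature-dependent step size of the kind used by Afsari et al. (2013). It coincides with (4) when $\kappa=0$.

**Corollary 2** *For the iteration (8), Theorems 2 and 3 hold without assumption (5), with the factor $2-\theta$ removed from (7).*

## 5 Conclusion

Under a curvature condition, convexity of the profile is enough for nonlinear mean shift to converge on almost every data set. On random data, the expected number of supported steps is logarithmic in the tolerance. Neither statement involves the injectivity radius.

We have not shown convergence for every data set, or that the stationary limit is a local maximum. The exponent of $n$ in (7) grows with the dimension, and we do not know whether it must.

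## Appendix: Proofs

**Proof of Theorem 1** Apply (2) and then (1) to each term of $F$. For every state at $y$ and every $w\in T_y\mathcal M$ this gives
$$F(\exp_yw)\ge F(y)+\langle\xi,w\rangle-\tfrac12V|w|^2, \tag{9}$$
with $V$ as in (8). Since $\gamma_i=0$ when $|v_i|>R$, we have $V\le\theta W$. Taking $w=\mathbf m$ proves (6). The values converge because $F\le nK(0)$.

Choose $r_0<R$ with $K(r_0)<F(y_0)/n$. Since $F(y_j)\ge F(y_0)$, each $y_j$ is within distance $r_0$ of a data point. So the sequence is bounded, and $W_j\ge\min\Gamma(r_0)>0$. □

The proof of Theorem 2 uses four lemmas. Until its end, $C$ and $c$ denote positive constants depending only on $\mathcal M$ and $\Omega$.

Put $D=\operatorname{diam}\Omega+2$. By compactness, the first two derivatives of $\exp_z$ on $\{|v|\le D\}$ are bounded uniformly in $z\in\Omega$. When using Taylor's formula, we regard $\mathcal M$ as embedded in a Euclidean space, whose distance is comparable to $d$ on compact sets. For fixed $z\in\Omega$, let $J(v)$ be the absolute Jacobian of $\exp_z$, and let
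$$e(v)=|v|-d(z,\exp_zv)\ge0.$$
The first lemma says that almost minimizing geodesics sweep out little extra volume.

**Lemma 1** *For $\eta>0$, the integral of $J$ over $\{|v|\le D,\ 0<e(v)\le\eta\}$ is at most $C\sqrt\eta$.*

*Proof* We may assume $\eta\le1$. Fix a unit vector $u$, and write $\sigma(t)=\exp_z(tu)$ and $e(t)=e(tu)$. The function $e(t)$ is Lipschitz and non-decreasing.

Consider $t\le D$ such that $e(t)>0$, $e'(t)$ exists and $\sigma(t)\ne z$. The last two conditions exclude only a null set. Choose $v'\in\operatorname{Log}_z(\sigma(t))$, and let $\beta$ be the angle at $\sigma(t)$ between the geodesics defined by $tu$ and $v'$. The first variation formula gives
$$e'(t)\ge1-\cos\beta\ge\beta^2/5.$$

Parametrize both geodesics on $[0,1]$. Their final velocities differ by at most $D\beta+e(t)$. Running the geodesic flow backwards gives $|tu-v'|\le C(\beta+e(t))$.

The vectors $tu$ and $v'$ are distinct and have the same image. By Taylor's formula, the differential of $\exp_z$ at $tu$ maps $v'-tu$ to a vector of length at most $C|v'-tu|^2$. Its least singular value is therefore at most $C|v'-tu|$, and
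$$J(tu)\le C\big(\sqrt{e'(t)}+e(t)\big).$$

The set $\{t\le D:0<e(t)\le\eta\}$ is an interval, on which $\int e'\le\eta$. By Cauchy–Schwarz, the integral of $J(tu)$ over it is at most $C\sqrt\eta$. Integrating over $u$ in polar coordinates finishes the proof. □

Fix $z\in\Omega$ and $0<\epsilon\le1$. Let $x,y\in\Omega$ with $d(y,z)\le\epsilon$. Transport $v\in\operatorname{Log}_y(x)$ in parallel along a minimizing geodesic to a vector $w\in T_z\mathcal M$. Since $\exp$ is smooth on the tangent bundle and $|w|=d(y,x)$, there is a constant $C_1$ such that
$$|w|\le\operatorname{diam}\Omega,\qquad d(\exp_zw,x)\le C_1\epsilon,\qquad e(w)\le C_1\epsilon. \tag{10}$$
We call any pair $(w,\gamma)$ satisfying (10) and $\gamma\in\Gamma(|w|)$ a *candidate* for $x$.

**Lemma 2** *Let $\epsilon\le\delta\le1$. There are finitely many closed sets $H_\alpha\subset\mathcal M$ and vectors $b_\alpha\in T_z\mathcal M$ with the following properties. If $(w,\gamma)$ is a candidate for $x$, then for some $\alpha$ we have $x\in H_\alpha$ and $|\gamma w-b_\alpha|\le C\delta$. For every probability measure $\mu$ with density at most $\varphi$,*
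$$\sum_\alpha\mu(H_\alpha)\le1+C\varphi\big(\sqrt\delta+\epsilon/\delta\big). \tag{11}$$

*Proof* Tile $T_z\mathcal M$ by closed cubes of diameter $\delta$. Keep those containing a vector $w$ with $|w|\le\operatorname{diam}\Omega$ and $e(w)\le C_1\epsilon$. On the kept cubes $e\le C\delta$, because $e$ is Lipschitz.

For integers $0\le l\le1/\delta$, let $I_l$ be the closure of the set of $r$ for which $\Gamma(r)$ meets $[l\delta,(l+1)\delta)$. By monotonicity, the $I_l$ are intervals with disjoint interiors. Some may be single points. A *cell* is a nonempty set
$$S_\alpha=\{w\in Q:|w|\in I_l\},\qquad\alpha=(Q,l),$$
where $Q$ is a kept cube. Let $b_\alpha$ be $l\delta$ times the center of $Q$, and let $H_\alpha$ be the closed $C_1\epsilon$-neighborhood of $\exp_z(S_\alpha)$. The first property is immediate.

There are at most $C\delta^{-m}$ cells. Indeed, for each $Q$ at most one $I_l$ contains all the norms of vectors of $Q$ in its interior. For any other cell, $Q$ meets a sphere about the origin whose radius is an endpoint of $I_l$. For each $l$, this happens for at most $C\delta^{1-m}$ kept cubes.

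Different cells overlap in null sets. Outside a null set, $\exp_z$ is injective on $\{e=0\}$. Split each cell into its parts in $\{e=0\}$ and $\{e>0\}$. The area formula and Lemma 1 then give
$$\sum_\alpha\mu(\exp_zS_\alpha)\le1+C\varphi\sqrt\delta. \tag{12}$$

We claim that each cell satisfies
$$\operatorname{vol}(H_\alpha\setminus\exp_zS_\alpha)\le C\delta^{m-1}(\epsilon+\delta^2). \tag{13}$$
Suppose first that $S_\alpha$ contains a critical point of $\exp_z$. By Taylor's formula, its image lies within $C\delta^2$ of an $(m-1)$-dimensional disc of radius $C\delta$. With $\eta=\epsilon+\delta^2$, the whole of $H_\alpha$ is covered by $C(\delta/\eta)^{m-1}$ balls of radius $C\eta$. This gives (13).

Otherwise, $\exp_z$ is open on the interior of $S_\alpha$, so the boundary of $\exp_zS_\alpha$ lies in $\exp_z(\partial S_\alpha)$. Hence $H_\alpha\setminus\exp_zS_\alpha$ lies within $C_1\epsilon$ of $\exp_z(\partial S_\alpha)$. The set $\partial S_\alpha$ is contained in the boundaries of at most three convex sets of diameter at most $\delta$, namely $Q$ and its intersections with two balls. It is therefore covered by $C(\delta/\epsilon)^{m-1}$ balls of radius $\epsilon$, and (13) follows again.

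Summing (13) over the cells adds at most $C\varphi(\epsilon/\delta+\delta)$ to (12). This proves (11). □

The next lemma is a classical type of estimate for random flights. It determines the value of $q$.

**Lemma 3** *Let $u_1,\dots,u_q$ be independent and uniform on the unit sphere of $\mathbb R^m$, and let $a_i>0$. Then $\sum a_iu_i$ has a density bounded by $C\prod a_i^{-m/q}$.*

*Proof* The characteristic function $\chi$ of $u_i$ satisfies $|\chi(\zeta)|\le C(1+|\zeta|)^{-(m-1)/2}$ (Stein 1993, Chap. VIII). If $m\ne3$, then $q(m-1)/2>m$, so $\chi\in L^q$. Hölder's inequality gives
$$\int\prod_i|\chi(a_i\zeta)|\,d\zeta\le\|\chi\|_q^q\prod_ia_i^{-m/q},$$
and Fourier inversion applies.

If $m=3$, then $\langle u_1,u_2\rangle$ is uniform on $[-1,1]$. So $a_1u_1+a_2u_2$ has density at most $(8\pi a_1a_2|x|)^{-1}$ at $x$. The mean of $|x-a_3u_3|^{-1}$ equals $1/\max(|x|,a_3)$. The density of the full sum is thus at most $(8\pi a_1a_2a_3)^{-1}$. □

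**Lemma 4** *Let $z\in\Omega$ and $\epsilon\le\epsilon_0:=(n\varphi)^{-3}$. The probability that some supported state within distance $\epsilon$ of $z$ has $|\mathbf m|\le2\epsilon$ is at most*
$$C\,n^{2m+q}\varphi^{m+q}\lambda^{-m}\epsilon^m.$$

*Proof* We may assume $n\ge q$. Take $\delta=n\varphi\epsilon$. Then $\delta\le(n\varphi)^{-2}$, and the right side of (11) is at most $1+C/n$.

At the cost of a factor $n^q$, assume that $\gamma_1,\dots,\gamma_q\ge\lambda$. Transporting the state to $z$ gives candidates $(w_i,\gamma_i)$ for the $x_i$ with $|\sum\gamma_iw_i|\le2n\epsilon$. By Lemma 2, there are indices $\alpha_i$ for $i>q$ such that $x_i\in H_{\alpha_i}$ and
$$\Big|\sum_{i\le q}\gamma_iw_i+b\Big|\le Cn\delta, \tag{14}$$
where $b=\sum_{i>q}b_{\alpha_i}$.

For a fixed vector $b$, let $A_b$ be the event that $x_1,\dots,x_q$ have candidates with weights at least $\lambda$ satisfying (14). By independence and a union bound over the $\alpha_i$, the probability in the lemma is at most
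$$n^q(1+C/n)^n\sup_b\mathbb P(A_b). \tag{15}$$

It remains to estimate $\mathbb P(A_b)$. The part of the graph of $\Gamma$ with $r\le\operatorname{diam}\Omega$ and $\gamma\ge\lambda$ has a $\delta$-net of at most $C/\delta$ points. Add $\delta$ to the radius of each net point, so that all radii lie in $[\delta,D]$. Fix net points $(r_i,g_i)$ for $i\le q$. Let $A$ be the part of $A_b$ on which the candidates can be chosen with $\big||w_i|-r_i\big|\le2\delta$ and $|\gamma_i-g_i|\le\delta$.

Draw independent uniform unit vectors $u_1,\dots,u_q\in T_z\mathcal M$, independently of the data. Given data in $A$ and such candidates, the inequalities $|r_iu_i-w_i|\le3\delta$ all hold with probability at least $c\prod(\delta/r_i)^{m-1}$. They imply
$$d(\exp_z(r_iu_i),x_i)\le C\delta\quad(i\le q),\qquad\Big|\sum_{i\le q}g_ir_iu_i+b\Big|\le Cn\delta.$$
For fixed $u_i$, the first group of conditions has probability at most $(C\varphi\delta^m)^q$. The last condition involves only the $u_i$, and Lemma 3 applies to it. Therefore
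$$\mathbb P(A)\prod_i(\delta/r_i)^{m-1}\le C(\varphi\delta^m)^q(n\delta)^m\prod_i(\lambda r_i)^{-m/q}.$$

Since $m-1-m/q\ge0$ and $r_i\le D$, we get $\mathbb P(A)\le C(\varphi\delta)^q(n\delta/\lambda)^m$. There are at most $(C/\delta)^q$ choices of net points, so $\mathbb P(A_b)\le C\varphi^q(n\delta/\lambda)^m$. Substitute this into (15), with $n\delta=n^2\varphi\epsilon$. □

**Proof of Theorem 2** Let $\epsilon\le\epsilon_0$, and cover $\Omega$ by at most $C\epsilon^{-m}$ balls of radius $\epsilon$ centered in $\Omega$. Suppose a sequence takes $p$ supported steps with $\epsilon\le|\mathbf m_j|<2\epsilon$ from points of one ball. Let $y$ and $y'$ be the first and last of these points. By (6),
$$F(y')-F(y)\ge(p-1)(1-\theta/2)\lambda\epsilon^2.$$
Apply (9) at $y'$ with $w\in\operatorname{Log}_{y'}(y)$. Here $|w|\le2\epsilon$, $|\xi|\le2n\epsilon$ and $V\le2n$, so $F(y')-F(y)\le8n\epsilon^2$. It follows that
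$$p\le\frac{Cn}{(2-\theta)\lambda}.$$

This bound holds for every sequence, and only the balls for which the event of Lemma 4 occurs can contribute. Hence the supremum over sequences of the number of supported steps with $\epsilon\le|\mathbf m_j|<2\epsilon$ has expectation at most $\Lambda$.

By (2), $F$ varies by at most $nD^2/2$ on $\Omega$. So by (6), the number of supported steps with $|\mathbf m_j|\ge\epsilon_0$ is at most
$$\frac{Cn}{(2-\theta)\lambda\epsilon_0^2}=\frac{Cn^7\varphi^6}{(2-\theta)\lambda}\le\Lambda.$$

Now sum over the ranges $[2^{-l}\epsilon_0,2^{1-l}\epsilon_0)$, $l\ge1$. For a tolerance $\epsilon\le1/2$, at most $1+\log_2(1/\epsilon)$ of them contribute to $N(\epsilon)$. Also $|\mathbf m_j|\le D$ for supported steps, so
$$\mathbb E\,L\le D\Lambda+\sum_{l\ge1}2^{1-l}\epsilon_0\Lambda.$$
Enlarging $C$ gives (7). □

**Proof of Corollary 1** In case (a), $F(y_j)\ge qK(0)>0$, so $y_j\in\Omega$. The $q-1$ largest terms of $F(y_j)$ add up to at most $(q-1)K(0)$. Hence $q$ terms are at least $K(0)/n$. Taking $r'=R$ in (2) shows that their weights are at least $2K(0)/(nR^2)$.

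In case (b), the iterates stay in $\Omega$ and all weights are at least $\lambda$. In both cases every step is supported. □

**Proof of Theorem 3** Constants may now depend on the profile, the data and the sequence. We say that $y_*$ has *property (P)* if
$$F(y_*)-F(y)\le C|\xi|^2$$
for every state at every point $y$ of some ball about $y_*$.

*Step 1: property (P) at a limit point gives linear convergence.* Let $y_*$ be such a limit point and put $\Delta_j=F(y_*)-F(y_j)$. By Theorem 1, $\Delta_j$ decreases to zero, $\Delta_j-\Delta_{j+1}\ge c|\xi_j|^2$, and $d(y_j,y_{j+1})\le C\sqrt{\Delta_j}$. While $y_j$ is in the ball, we get $\Delta_{j+1}\le\rho^2\Delta_j$ for a fixed $\rho<1$.

Choose $j_0$ such that $d(y_{j_0},y_*)+C\sqrt{\Delta_{j_0}}/(1-\rho)$ is less than the radius of the ball. By induction, all later iterates remain in the ball. They converge at rate $\rho^j$, and the limit must be $y_*$.

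*Step 2: regular states.* Call a stationary state *regular* if one of the following holds:

(i) two of the vectors $\gamma_iv_i$ are linearly independent;

(ii) for some $i$ we have $0<|v_i|<R$, and $K$ is $C^2$ near $|v_i|$ with $K''(|v_i|)\ne0$.

We show that, for almost all data, a stationary point has property (P) if all its stationary states are regular.

Cover $\mathcal M$ by countably many open sets $U$ with smooth orthonormal frames. Extend $r(\tau)$ and $\gamma(\tau)$ as constants to $\tau<0$, and put $a(\tau)=r(\tau)\gamma(\tau)$. On the manifold $U\times\mathbb R^n\times(S^{m-1})^n$, of dimension $nm+m$, define
$$\pi(y,\tau,u)=\big(\exp_y(r(\tau_i)u_i)\big)_{i=1}^n,\qquad\xi(y,\tau,u)=\sum_ia(\tau_i)u_i.$$
Both maps are locally Lipschitz, and they are differentiable wherever $r$ is differentiable at all the $\tau_i$. Every state for the data $X=(x_1,\dots,x_n)$ is represented by a point of $\pi^{-1}(X)$.

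Near a point representing a regular stationary state, the equation $\xi=0$ can be solved for $m$ of the coordinates. In case (i), the smooth map $(a,u)\mapsto\sum a_iu_i$ has a surjective derivative in $u$, because two distinct hyperplanes $u_i^\perp$ span $\mathbb R^m$. Thus $m$ coordinates of $u$ are smooth functions of the other coordinates of $u$ and of the numbers $a(\tau_l)$. In case (ii), $r$ is $C^1$ near $\tau_i$ with $r'>0$, and $a=-K'\circ r$. Then $(\tau_i,u_i)\mapsto a(\tau_i)u_i$ is a local $C^1$ diffeomorphism, and we solve for $(\tau_i,u_i)$.

In either case, the zero set of $\xi$ is locally a Lipschitz graph $s\mapsto\psi(s)$ over an open subset of $\mathbb R^{nm}$. For almost every $s$, the map $\psi$ is differentiable at $s$, and $\pi,\xi$ are differentiable at $\psi(s)$. Countably many such graphs cover the regular stationary states of all data sets.

For each graph, discard the image under $\pi\circ\psi$ of those $s$ at which this differentiability fails or the derivative of $\pi\circ\psi$ is singular. A Lipschitz map between manifolds of equal dimension sends null sets, and its set of critical points, to null sets (Evans and Gariepy 1992, Chap. 3). So we have discarded a null subset of $\mathcal M^n$.

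Let $X$ be a remaining data set, and let $p=\psi(s)$ represent a regular stationary state for it. The derivative of $\xi$ at $p$ is onto. Its kernel is the range of the derivative of $\psi$, on which the derivative of $\pi$ is injective. So $(\pi,\xi)$ has an invertible derivative at $p$. In local coordinates it follows that
$$|\xi(p')|\ge c\,|p'-p|\quad\text{for all } p' \text{ near } p \text{ with } \pi(p')=X. \tag{16}$$

Now suppose that all stationary states at the stationary point $y_*$ are regular. Then $|\xi|\ge c\,d(y,y_*)$ for all states at points $y$ near $y_*$. If not, there are states at points $z_l\to y_*$ with $|\xi|<d(z_l,y_*)/l$. By compactness, a subsequence of their representatives converges to a representative of a stationary state at $y_*$, contradicting (16). Finally, (9) at a stationary state gives $F(y_*)-F(y)\le C\,d^2(y,y_*)$. This proves (P).

*Step 3: the other stationary states.* After discarding a further null set, we may assume the following.

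- The data points are distinct, no two are at distance $R$, and no three lie on one geodesic. Indeed, triples of the form $(x,\exp_xv,\exp_xtv)$ depend smoothly on $2m+1<3m$ parameters.
- Each $x_l$ is a regular value of $\exp_{x_i}$ for $i\ne l$, by Sard's theorem. So only countably many unit speed geodesics $\sigma:[0,\ell]\to\mathcal M$ join $x_i$ to $x_l$, and none has conjugate endpoints.
- For every such $\sigma$ and every $t\in[0,\ell]$ with $t/\ell$ rational, no third data point is at distance $R$ from $\sigma(t)$. This follows from Fubini's theorem, since distance spheres are null.

Consider a stationary state at $y_*$ that is not regular. Since (i) fails, the data points with positive weight lie on one geodesic. There are therefore at most two of them.

If there is only one, it equals $y_*$, and the other data points are at distance greater than $R$. Near $y_*$ we then have
$$F(y_*)-F(y)\le\tfrac12d^2(y,y_*)\le2|\xi|^2,$$
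so (P) holds.

If there are two, say $x_i$ and $x_l$, then $v_i$ and $v_l$ are nonzero and point in opposite directions. Hence $y_*=\sigma(t)$ for one of the geodesics above, and
$$d(x_i,\sigma(t))=t\le R,\qquad d(\sigma(t),x_l)=\ell-t\le R,\qquad d(\sigma(t),x_{i'})\ge R\quad(i'\ne i,l). \tag{17}$$
We conclude that every stationary point has property (P) or satisfies (17).

*Step 4: convergence.* By Theorem 1 the sequence is bounded and $\mathbf m_j\to0$. Its set $Y$ of limit points is therefore compact and connected. It consists of stationary points, and $F$ has a constant value $F_*$ on it.

Suppose $Y$ has more than one point. By Step 1, no point of $Y$ has property (P). Cut each geodesic $\sigma$ into finitely many closed embedded arcs. Then $Y$ is a countable union of closed sets, each consisting of the points $\sigma(t)\in Y$ of one arc that satisfy (17).

By Baire's theorem, one of these sets contains a nonempty relatively open subset of $Y$. In a compact connected metric space with more than one point, every nonempty open set contains a connected set with more than one point (Nadler 1992, Chap. V). So there are a geodesic $\sigma$ and an open interval $I$ such that $\sigma(I)\subset Y$ and (17) holds throughout $I$. In particular,
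$$K(t)+K(\ell-t)=F_*\qquad(t\in I). \tag{18}$$

Choose $t_*\in I$ with $t_*/\ell$ rational, and put $y_*=\sigma(t_*)$. Near $y_*$, only $x_i$ and $x_l$ have positive weight, and their weights are bounded below. The geodesics from these two points along $\sigma$ remain minimizing beyond $y_*$. So $d_i=d(\cdot,x_i)$ and $d_l=d(\cdot,x_l)$ are smooth near $y_*$.

The function $E=d_i+d_l-\ell$ and its gradient vanish along $\sigma(I)$. We claim that its Hessian at $y_*$ is nondegenerate on the normal space. Let $w\perp\sigma'(t_*)$ be in the kernel. Take the Jacobi fields $J_0$ and $J_\ell$ along $\sigma$ which equal $w$ at $t_*$ and vanish at $0$ and $\ell$ respectively. Then
$$0=(\operatorname{Hess}E)\,w=J_0'(t_*)-J_\ell'(t_*).$$
So the two fields coincide and vanish at both ends. The endpoints are not conjugate, which forces $w=0$.

Let $\zeta$ be the distance to a short arc of $\sigma$ about $y_*$. Near $y_*$ we obtain $|E|\le C\zeta^2$ and $|\nabla E|\ge c\zeta$. There we also have $d_i\in I$, so (18) gives
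$$F_*-F(y)=K(\ell-d_i)-K(d_l)\le C|E|\le C|\nabla E|^2.$$
On the other hand, $\xi=-a_i\nabla d_i-a_l\nabla d_l$, where $a_i=\gamma_id_i$ and $a_l=\gamma_ld_l$ are bounded below. Both gradients are unit vectors, so
$$|\xi|^2=(a_i-a_l)^2+a_ia_l|\nabla E|^2\ge c|\nabla E|^2.$$
Thus $y_*$ has property (P), a contradiction. Hence the sequence converges.

*Step 5: the rate.* In case (a), the limit cannot satisfy (17), so it has property (P).

In case (b), let $S$ be the finite exceptional set, together with $R$ if $R<\infty$. A non-regular stationary state with two positive weights has $t,\ell-t\in S$, because (ii) fails. Then $x_l$ lies in the image under $\exp_{x_i}$ of one of finitely many spheres. After this null set of data is discarded, every stationary point has property (P).

In both cases Step 1 gives the linear rate. □

**Proof of Theorem 4** (a) Take $k(s)=e^{-s}$ and $n\ge\max(q,m+1)$ uniform points in a closed ball $\Omega$, with $\lambda$ as in Corollary 1(b). The derivative of $T(y)=y+\mathbf m(y)$ is $2/h^2$ times the weighted covariance matrix of the data. For some $c\in(0,1)$, with positive probability, this derivative is at least $c$ times the identity throughout $\Omega$, and $|\mathbf m(y_0)|\ge c$ at a fixed boundary point $y_0$. Since $\mathbf m_{j+1}=T(y_{j+1})-T(y_j)$, we then have $|\mathbf m_j|\ge c^{j+1}$. This proves (a).

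(b) Define weights by
$$r\gamma(r)=1-(1-r/p)_+^p\quad(r<5p),\qquad\gamma(r)=0\quad(r>5p). \tag{19}$$
The first expression is concave, vanishes at $0$ and has slope one there. So $\gamma$ is non-increasing with $\gamma(0)=1$, and it comes from a convex profile.

Let $x_1,x_2$ be uniform in two balls of radius $p/2$ whose centers are $3p$ apart. Let $\Omega$ be the convex hull of the balls and $\lambda=1/(4p)$. Consider the point of the segment $[x_1,x_2]$ at distance $p(1-s)$ from $x_1$, where $0<s\le1$. There both weights are at least $\lambda$, and $5/(4p)\le W\le2$. The vector $\xi$ points towards $x_2$ and has length $s^p$. Starting from $s_0=1$, we obtain
$$\frac{1}{2p}\,s_j^p\le s_j-s_{j+1}\le\frac45\,s_j^p.$$
Hence $s_j>0$, and $s_{j+1}^{1-p}-s_j^{1-p}$ lies between two positive constants. So $s_j\asymp j^{-1/(p-1)}$ and $|\mathbf m_j|\asymp j^{-p/(p-1)}$, which proves (b).

(c) Use (19) with $p=2$, so that $\gamma(r)=1/r$ for $2\le r<10$. Take four uniform points in the disc $\Omega$ of radius $5$ about the origin, and $\lambda=1/5$. With $u(\beta)=(\cos\beta,\sin\beta)$, consider the configurations
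$$y_*+r_1u(\beta),\quad y_*+r_2u(\beta+\alpha),\quad y_*-r_3u(\beta),\quad y_*-r_4u(\beta+\alpha).$$
Here $|y_*|<1$, $3<r_i<4$, $0<\beta<1$ and $0<\alpha<\alpha_0$, for a small constant $\alpha_0$. This parametrization is injective, with absolute Jacobian $(r_1+r_3)(r_2+r_4)\sin\alpha$.

The point $y_*$ is stationary, and uniformly in the parameters
$$\mathbf m(y_*+w)=-Bw+O(|w|^2),\qquad B=\omega\,\nu_1\nu_1^T+(1-\omega)\,\nu_2\nu_2^T.$$
The vectors $\nu_1,\nu_2$ are unit normals to the two diagonals, and $3/7\le\omega\le4/7$. The matrix $B$ has trace one and determinant $\omega(1-\omega)\sin^2\alpha$. So its eigenvalues are $\mu\asymp\alpha^2$ and $1-\mu$, and we may assume $\mu\le1/4$.

On a disc $|w|\le c\mu$ the remainder is at most $\mu|w|/2$. This disc is therefore invariant, and $|\mathbf m|\ge\mu|w|/2$ on it. Write $w=(s,t)$ in the eigenbasis, with $s$ belonging to $\mu$. If $|t|\le|s|$, the next iterate satisfies
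$$|s'|\ge(1-2\mu)|s|\ge2\mu|s|\ge|t'|.$$
Starting at $(c\mu,0)$, we get $|\mathbf m_j|\ge\frac c2\mu^2(1-2\mu)^j$.

For small $\epsilon$ and $\alpha\ge\epsilon^{1/8}$, at least $c\alpha^{-2}\log(1/\epsilon)$ steps thus have length at least $\epsilon$. All four weights are at least $\lambda$ at these steps. Consequently
$$\mathbb E\,N(\epsilon)\ge c\log\frac1\epsilon\int_{\epsilon^{1/8}}^{\alpha_0}\frac{\sin\alpha}{\alpha^2}\,d\alpha\ge c'\log^2\frac1\epsilon.$$
□

**Proof of Corollary 2** Inequality (9) does not use (5). With $w=\xi/V$ it gives an increase of at least $|\xi|^2/(2V)$. So, as in Theorem 1, the sequence is bounded and $\inf W_j>0$.

If the point and the data lie in a set of diameter $D'$, then $W\le V\le\Theta(\kappa D')W$. Hence the step has length at most $|\mathbf m|$, and (6) holds with $1/(2\Theta(\kappa D'))$ in place of $1-\theta/2$. The proofs of Theorems 2 and 3 use the update rule and (5) only through these facts. Take $D'=\operatorname{diam}\Omega$ in the first proof. In the second, take the diameter of the set formed by the data and the sequence. □
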